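# Ranking and Selection with Unknown Input Sensitivities: The Price of Learning Which Data to Collect

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed budget ranking and selection with $S$ input data streams that draw on $D$ simultaneous budgets. The optimal input allocation depends on sensitivities that must be learned by simulation. We determine how much of the optimal decay rate of the probability of false selection is lost as a result. Take two designs with affine responses, Gaussian noise and equal costs, and let $B=S/D$ be large. The smallest possible worst-case loss is a factor $(\tfrac12+o(1))\sqrt S$ when $D=o(B)$, and $(1+o(1))(B^{-1/2}+(4D)^{-1/2})^{-2}$ when $D\ge B/4$. The lower bound covers all adaptive procedures, and a three-phase procedure attains it. By contrast, every procedure whose input allocation converges to the optimal one loses a factor of at least $S-D$. We also give bounds for small gaps, unequal costs and any number of designs.

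## 1 Introduction

**Ranking and selection** (R&S) uses simulation to pick the best of finitely many designs. Under a fixed budget, a procedure is commonly judged by the exponential rate at which its probability of false selection (PFS) decays. Glynn and Juneja [4] found the static allocation with the best rate, and many adaptive procedures are built to converge to it.

A simulator also needs input distributions, which are estimated from data. When more data can be bought, there is a second allocation problem. Its usual solution is to collect more from the streams to which the output is more sensitive [10, 16].

Wang and Zhou [15] study this problem when the streams draw on several budgets, all spent while the simulation runs. They derive an optimal allocation and rate from a normal approximation. Their simultaneous budget allocation (SBA) procedure estimates the sensitivities from simulation output, and they prove that its input allocation converges to the optimal one. Song and Kim [12] prove a related convergence result for a Bayesian large deviations criterion.

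Convergence of the allocation describes typical runs. The decay rate of the PFS is set by rare runs, including those in which the estimated sensitivities are wrong. We therefore ask what fraction of the optimal rate any procedure can guarantee. We call the reciprocal of this fraction the *price*.

Without input uncertainty, the price is well studied. It equals $1$ for two Gaussian designs with known variances [7]. It has order $\log K$ for $K$ designs [1, 2], and Goldberger [5] shows that it exceeds $1+\frac18\log K$ for every $K\ge3$. Komiyama et al. [8] and Degenne [3] give general frameworks for such ratios, and [3] exhibits a different identification task whose ratio equals the number of arms. Li and Wan [9] characterize when convergence to a prescribed allocation forces a zero rate. To our knowledge, the price of choosing input data by simulation has not been determined.

Our contributions are as follows.

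1. We prove a lower bound for all adaptive procedures (Theorem 1). It uses two designs with affine responses and Gaussian noise, so it owes nothing to curvature or heavy tails. With one input budget, the price is at least about $\sqrt S/2$. With known sensitivities it would be $1$.
2. We give a procedure that matches this bound, including its leading constant (Theorems 3 and 4). One formula describes the dependence on the number of streams, the number of budgets and the size of the gap.
3. We show that the convergence property established for SBA forces a price of at least $S-D$ (Theorem 2). With one budget, the best worst-case guarantee is thus better than that of any such procedure by a factor of at least $(2-o(1))\sqrt S$.

Section 2 sets up the problem and Section 3 gives the lower bounds. Section 4 describes the procedure, Section 5 states its guarantees, and Section 6 concludes. All proofs are in the appendix.

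## 2 Problem Statement

### 2.1 Basic Setting

We use the budget structure of [15]. The streams $1,\dots,S$ are partitioned into groups $\mathcal S_1,\dots,\mathcal S_D$ of sizes $B_1,\dots,B_D$, and $B=\max_jB_j$. In each of $T$ stages, group $j$ has a budget $U_j$ and the simulator has a budget $M$.

**Assumption 1 (Input data).** The unknown parameter $\theta$ lies in $\Theta=[-1,1]^S$. An observation from stream $s$ costs $c_s$ and has law $\mathcal N(\theta_s,\tau_s^2)$.

**Assumption 2 (Simulation).** There are two designs, with unknown affine mean responses $\mu_1,\mu_2$. A replication of design $i$ can be run at any $x\in\Theta$. It costs $d_i$ and has law $\mathcal N(\mu_i(x),\sigma_i^2)$.

The variances are known, and all noise terms are independent. An *instance* is a triple $\nu=(\theta,\mu_1,\mu_2)$. Write
$$f=\mu_1-\mu_2,\qquad g=\nabla f,\qquad \delta=f(\theta).$$
We require $\delta\ne0$, and the task is to find its sign.

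A procedure may choose streams, designs and simulation points adaptively, and it may know $T$. Our lower bounds use only the total budgets, so they hold in whatever order the budgets are spent. Our procedures respect the stage-wise limits, with a sample allowed to span several stages.

Let $N_s$ be the number of observations from stream $s$ divided by $\tau_s^2$. For $s\in\mathcal S_j$ put $\kappa_s=c_s\tau_s^2/U_j$. The input constraints are then
$$\sum_{s\in\mathcal S_j}\kappa_sN_s\le T,\qquad j=1,\dots,D.$$
An *input allocation* is a vector $n\ge0$ with $\sum_{s\in\mathcal S_j}\kappa_sn_s=1$ for all $j$. *Equal allocation* is $\bar n_s=1/(B_j\kappa_s)$, and we write $\Lambda=\bar n_{\max}/\bar n_{\min}$. The system is *symmetric* if all $B_j$ equal $B$ and all $\kappa_s$ equal some $\kappa$. In that case $S=BD$ and $\Lambda=1$.

Put $w_i=\sigma_i\sqrt{d_i/M}$, and choose the unit of output so that $w_1+w_2=1$. If design $i$ receives the share $w_i$ of $t$ stages of simulation at $x$, the difference of sample means has law $\mathcal N(f(x),1/t)$. Our two-design procedures always use these shares.

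### 2.2 The Oracle Rate and the Price of a Procedure

By the Cauchy–Schwarz inequality, the smallest input variance is
$$V(g):=\min_n\sum_s\frac{g_s^2}{n_s}=\sum_{j=1}^DG_j^2,\qquad G_j=\sum_{s\in\mathcal S_j}\sqrt{\kappa_s}\,|g_s|.$$
It is attained by
$$n_s^*(g)=\frac{|g_s|}{\sqrt{\kappa_s}\,G_j},\qquad s\in\mathcal S_j,$$
where we use $\bar n_s$ if $G_j=0$. This is the optimal input allocation of [15] for two designs. Note that $\sqrt{V(\cdot)}$ is a norm and is nondecreasing in each $|g_s|$.

An oracle that knows $g$ can form sample means $\hat\theta$ under $n^*(g)$, simulate at any $x$, and add $g^\top(\hat\theta-x)$ to the result. Its estimate has law $\mathcal N(\delta,(1+V(g))/T)$, so its PFS decays at the rate
$$\Gamma(\nu)=\frac{\delta^2}{2(1+V(g))}.\tag{1}$$
The rate optimized in [15] has $2V(g)$ in place of $V(g)$, because their estimator pools outputs across stages. It lies between $\Gamma/2$ and $\Gamma$, so our results apply to it within a factor of two.

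For a procedure $\mathcal A$, let $\mathcal E(\nu)=\liminf_{T\to\infty}-T^{-1}\log\mathrm{PFS}$.

We group instances by the ratio $|\delta|/\|g\|_1$, which is the sup-norm distance from $\theta$ to the hyperplane $\{f=0\}$. For $0<r<2$, let $\mathcal I_r$ be the set of instances with $|\delta|\le r\|g\|_1$. Since $\Theta$ has diameter $2$, we let $\mathcal I_2$ denote the set of **all** instances. The price is
$$R_r(\mathcal A)=\sup_{\nu\in\mathcal I_r}\frac{\Gamma(\nu)}{\mathcal E(\nu)},\qquad R_r=\inf_{\mathcal A}R_r(\mathcal A).$$
This is the maximal difficulty ratio of [3] for the benchmark (1).

Our bounds are expressed through $\psi=r\sqrt S$ and
$$\varphi(y)=\frac{y}{(1+y/\psi)^2},\qquad 
\Phi=\max_{0<y\le B}\varphi(y)=\begin{cases}\psi/4,&\psi\le B,\\ B/(1+B/\psi)^2,&\psi\ge B.\end{cases}\tag{2}$$
In both cases, $\frac14\min\{\psi,B\}\le\Phi\le\min\{\psi/4,B\}$.

## 3 Limits of Rate Optimization

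### 3.1 Arbitrary Procedures

In this section, the instances being compared share the same function $w_2\mu_1+w_1\mu_2$. Each is then specified by $(\theta,f)$. Our constructions take the shared function to be zero.

The first lemma is the standard change of measure argument [7, 3], written for our budgets.

**Lemma 1.** *Suppose the PFS of a procedure tends to zero at $\nu_0=(\theta^0,f^0)$. Let $\nu_h=(\theta^h,f^h)$ be a random instance with finitely many values, each having a best design different from that of $\nu_0$. Then*
$$2\,\mathbb E_h\mathcal E(\nu_h)\le\max_{x\in\Theta}\mathbb E_h\big(f^h(x)-f^0(x)\big)^2+\limsup_{T\to\infty}\sum_s\frac{\mathbb E_{\nu_0}N_s}{T}\,\mathbb E_h(\theta^h_s-\theta^0_s)^2 .$$

One consequence is that $\Gamma$ is the right benchmark.

**Lemma 2.** *Fix $g\neq0$ and an interior point $\theta$ of $\Theta$. If $|\delta|$ is small enough, every procedure that is consistent on $\mathcal I_r$ has $\mathcal E(\nu)\le\Gamma(\nu)$. This holds even if $g$ is known. In particular, $R_r\ge1$.*

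When $g$ is unknown, the loss is much larger.

**Theorem 1 (Lower bound).** *In a symmetric system, $R_r\ge\varphi(B/k)$ for every integer $k\in[1,B]$. If $r\le8/5$, this holds for every real $k\in[1,B]$.*

These three results are proved in Appendices A.1–A.3. To see where the square root comes from, take $D=1$ and $\kappa=1$, and spread a unit of sensitivity over $k$ unknown streams.

- The simulation can miss these streams with a probability whose exponent has order $1/k$.
- If it does, they receive about a fraction $k/S$ of the data. Their estimates can then all be wrong by $r$, at an exponent of order $r^2k/S$.

For $k\approx\sqrt S/r$, the two exponents add up to order $r/\sqrt S$. The oracle rate has order $r^2$, so the ratio has order $r\sqrt S$.

### 3.2 Procedures That Track the Optimal Input Allocation

We say that a procedure *tracks* $n^*$ if $N_s/T\to n^*_s(g)$ in probability for every $s$, at every instance in $\mathcal I_r$ whose gradient has no zero coordinate. This is the input part of the asymptotic optimality in [15, Theorem 4].

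**Theorem 2 (Price of tracking).** *In any system and for any $r\in(0,2]$, a procedure that tracks $n^*$ has $R_r(\mathcal A)\ge S-D$.*

The proof is in Appendix A.4. That tracking can conflict with a good rate is the theme of [9]. In classical R&S, there is no such conflict for two Gaussian designs with known variances. Here it comes from the input allocation alone.

### 3.3 Remark on Likelihood Ratio Gradient Estimation

SBA estimates gradients from the random inputs used within each replication. Our lower bounds extend to procedures that see these inputs.

Suppose a replication at $x$ draws and reveals $\xi\sim\mathcal N(x,\omega I)$, then returns $\mu_i(\xi)$ plus $\mathcal N(0,\sigma_i^2)$ noise. Compute $\Gamma$ from the total output variances. If $d_i/M\le\min_s\kappa_s$ for both designs, Theorems 1 and 2 hold with their bounds divided by $(1+\omega)^2$. The proof is in Appendix A.5.

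## 4 Three-Phase Budget Allocation Procedure

Theorem 1 suggests that the main danger is a sensitivity the simulation fails to detect. Our procedure therefore spends most of its time, when $\Phi$ is large, screening all streams and collecting data evenly. A short second phase collects data from the streams found to matter. A short third phase compares the designs.

The screening uses an orthogonal two-level design [11]. Regression experiments have been used before to assess input sensitivities [13]. Take $S$ nonconstant columns of a Sylvester–Hadamard matrix of order $Q\le2S$. The resulting rows $x^1,\dots,x^Q\in\{-1,1\}^S$ satisfy
$$\sum_qx^q=0,\qquad \sum_qx^q(x^q)^\top=QI.$$

Allocating by $n^*(\hat g)$ alone would let many small errors in $\hat g$ absorb the budget. We therefore shrink $\hat g$ by projecting it onto balls of the norm $\sqrt V$, as in the constrained lasso [14], and average the allocations over several radii. Set
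$$L=\big\lceil\log_4\max\{1,\psi^2\Lambda\}\big\rceil,\qquad J=L+2,\qquad \Phi'=\max\{\Phi,1\}.$$
Let $(p_1,p_2,p_3)$ be the probability vector proportional to $(\sqrt{\Phi'},\,2\sqrt J,\,1)$.

> **Algorithm 1: Screen, Collect, Compare**
>
> 1. **Screen** ($p_1T$ stages). Collect data under $\bar n$. At the same time, divide the simulation budget evenly among $x^1,\dots,x^Q$. With $Z_q$ the estimate of $f(x^q)$, set $\hat g=Q^{-1}\sum_qZ_qx^q$.
> 2. **Collect** ($p_2T$ stages). For $\ell=0,\dots,L$, let $g^{(\ell)}$ be the Euclidean projection of $\hat g$ onto $\{v:V(v)\le4^\ell\}$. Let $g^{(L+1)}=\hat g$. Collect data under $\tilde n=J^{-1}\sum_{\ell=0}^{L+1}n^*(g^{(\ell)})$.
> 3. **Compare** ($p_3T$ stages). Let $\hat\theta$ be the vector of sample means of all input data, clipped to $[-1,1]$. Simulate both designs at $\hat\theta$.
>
> **Output:** the design with the larger sample mean in phase 3.

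With $r=2$, the procedure needs no prior information about the instance. Here and below, all sample sizes are rounded up. This takes a bounded number of extra stages, which can be reserved in advance without changing any rate.

## 5 Convergence Rate and Minimax Optimality

### 5.1 Convergence Rate

**Theorem 3 (Upper bound).** *Suppose that $\Lambda=1$ or $r=2$. Then Algorithm 1 has price at most*
$$\bar R=\big(\sqrt{\Phi'}+2\sqrt J+1\big)^2 .$$

Simpler procedures suffice at the two extremes of $\psi$.

**Proposition 1.**

1. *In any system, a procedure based on equal allocation has price at most $B+1$. In a symmetric system, every procedure that uses equal allocation has price at least $B$.*
2. *If $\Lambda=1$ and $\psi<1/4$, then $R_r\le(1-2\sqrt\psi)^{-1}$.*

The proofs are in Appendices A.6 and A.7.

### 5.2 Minimax Optimality

Combining the bounds gives our main result, proved in Appendix A.8.

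**Theorem 4 (Sharp price).** *There is an absolute constant $C$ such that, in every symmetric system and for every $r\in(0,2]$,*
$$\max\{1,(1-\epsilon_0)\Phi\}\;\le\;R_r\;\le\;\Phi+C\sqrt{(1+\Phi)\log(2+\Phi)} .$$
*Here $\epsilon_0=0$ if $r\le8/5$ or $\psi\ge B$. Otherwise, $\epsilon_0=\min\{0.03,\ \psi^2/(4B^2)\}$.*

The table collects the consequences over all instances, for symmetric systems with $B\to\infty$.

| Procedure | Price |
|---|---|
| Any that tracks $n^*$ | at least $S-D$ |
| Best with equal allocation | between $B$ and $B+1$ |
| Best overall, $D=o(B)$ | $(\frac12+o(1))\sqrt S$ |
| Best overall, $D\ge B/4$ | $(1+o(1))\big(B^{-1/2}+(4D)^{-1/2}\big)^{-2}$ |

With a single budget and $S\ge18$, Theorem 4 gives $R_2>2$. No procedure then attains even the smaller rate of [15] on all instances.

The number of budgets also matters. When $D\gg B\gg1$, equal allocation is asymptotically minimax, so sensitivity estimates bring no first-order gain in the worst case. Tracking is then worse than equal allocation by a factor of at least about $D$.

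Finally, the price on $\mathcal I_r$ tends to $1$ if $r\sqrt S\to0$, and it diverges if $r\sqrt S$ and $B$ both do. The oracle rate is thus within reach for instances whose distance from the decision boundary is small compared with $S^{-1/2}$.

### 5.3 Unequal Costs and Many Designs

Theorem 3 gives $R_2\le(\frac12+o(1))\sqrt S$ for arbitrary groups, budgets and costs, provided $\log\Lambda=o(\sqrt S)$. Some condition on $\Lambda$ is necessary.

**Proposition 2.** *For every $S$ and every $\epsilon>0$, there is a system with one budget and $R_2\ge S-\epsilon$.*

Now take $K\ge2$ designs with affine responses, common variance $\sigma^2$ and common cost $d$. Let $b$ be the unique best design, and let $\delta_{bi}$ and $g_{bi}$ be the gap and gradient of $\mu_b-\mu_i$. The oracle rate is
$$\Gamma_K=\sup_{n,m}\ \min_{i\ne b}\ \frac{\delta_{bi}^2}{2\big(\sum_sg_{bi,s}^2/n_s+\sigma^2/m_b+\sigma^2/m_i\big)},$$
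where $n$ is an input allocation and $d\sum_im_i=M$. Let $R^{(K)}$ be the best price over all instances relative to $\Gamma_K$, and take $r=2$ in $\Phi$ and $J$.

**Theorem 5.** *In any system,*
$$R^{(K)}\le4\lceil\log_2K\rceil\big(\sqrt{\Phi'}+K\sqrt{2J}+1\big)^2 .$$
*In a symmetric system, $R^{(K)}\ge(1-\epsilon_0)\Phi$.*

So in symmetric systems with $D\le B$, the price has order $\sqrt S$ for each fixed $K$. The proofs are in Appendices A.9 and A.10.

## 6 Conclusion

Learning which input data to collect has a price that grows polynomially with the number of streams, even for two designs. We found its leading term and a procedure that attains it. Procedures designed to converge to the optimal allocation lose far more in the worst case.

The results concern decay rates as $T\to\infty$ in a fixed system. The upper bounds assume affine responses and known variances, and their lower-order terms are substantial for moderate $S$. When $r>8/5$ and $B/\psi$ is a bounded noninteger greater than one, our leading constants differ by up to 3%. We have not determined the leading constant for $K\ge3$.

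## A Technical Proofs

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_n^2=\sum_sn_sv_s^2$. In each lower bound we may assume that the procedure has finite price. It is then consistent on the class in question, so Lemma 1 applies.

### A.1 Proof of Lemma 1

Let $P_0$ and $P_h$ be the laws of the whole run under $\nu_0$ and $\nu_h$. The means of design $i$ at $x$ differ by $w_i|f^h(x)-f^0(x)|$, and $w_i^2/\sigma_i^2=d_i/M$. The chain rule for relative entropy gives
$$2\,\mathrm{KL}(P_0\|P_h)=\mathbb E_{\nu_0}\sum_{(i,x)}\frac{d_i}{M}\big(f^h(x)-f^0(x)\big)^2+\sum_s\mathbb E_{\nu_0}[N_s]\,(\theta_s^h-\theta_s^0)^2 .$$
The first sum runs over the replications performed, and its weights $d_i/M$ total at most $T$.

Let $F$ be the event that the best design of $\nu_0$ is selected. By data processing,
$$\mathrm{KL}(P_0\|P_h)\ge P_0(F)\log\frac1{P_h(F)}-\log2 .$$
Here $P_0(F)\to1$, and $F$ is a false selection under $\nu_h$. Average over $h$, noting that $P_0$ does not depend on $h$. Then divide by $T$ and let $T\to\infty$. ∎

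### A.2 Proof of Lemma 2

Assume $\delta>0$ and write $V=V(g)$. For $\lambda$ slightly larger than $\delta/(1+V)$, set
$$f^0=f-\lambda,\qquad \theta_s^0=\theta_s-\lambda\,\mathrm{sgn}(g_s)\sqrt{\kappa_s}\,G_j\quad(s\in\mathcal S_j).$$
If $\delta$ is small, then $\theta^0\in\Theta$. The instance $\nu_0$ has gradient $g$ and the small negative gap $\delta-\lambda(1+V)$, so it lies in $\mathcal I_r$. Lemma 1 and the budget constraints give
$$2\mathcal E(\nu)\le\lambda^2+\lambda^2\sum_jG_j^2=\lambda^2(1+V).$$
Let $\lambda\downarrow\delta/(1+V)$. ∎

### A.3 Proof of Theorem 1

**The instances.** Choose $u=(1,\dots,1,\lambda,0,\dots,0)\in[0,1]^B$, with at least one entry equal to $1$, such that
$$\|u\|_1^2/\|u\|^2=k.$$
For integer $k$, take $k$ ones and no fractional entry. For other $k$, such a vector exists by continuity in $\lambda$.

Put $\beta=r\|u\|_1/\|u\|^2$. For integer $k$ we have $\beta=r$. In general, $\|u\|_1-\|u\|^2\le\frac14$ and $\|u\|^2\ge1$, so $\beta\le5r/4$. Thus $\beta\le2$ in both cases of the theorem.

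Let $h\in\mathbb R^S$ consist of independent uniformly random permutations of $u$, one on each group. Write $\bar h=\mathbb Eh$. For $\gamma>0$ and small $\epsilon>0$, define
$$\theta^0=-\mathbf 1,\qquad f^0(x)=\gamma\,\bar h^\top(x+\mathbf 1)-\epsilon,$$
$$\theta^h=-\mathbf 1+\beta h,\qquad f^h(x)=\gamma\,h^\top(x+\mathbf 1)-\epsilon .$$
All these parameters lie in $\Theta$. The gap of $\nu_0$ is $-\epsilon$. The gap of $\nu_h$ is $\gamma\beta D\|u\|^2-\epsilon=r\|\gamma h\|_1-\epsilon>0$. Hence all the instances lie in $\mathcal I_r$.

Every $\nu_h$ has the same input variance $V=\kappa D\gamma^2\|u\|_1^2$. As $\epsilon\downarrow0$,
$$2\Gamma(\nu_h)\to\frac{r^2DV}{\kappa(1+V)}.\tag{3}$$

**The simulation term.** Since $(h-\bar h)^\top\mathbf 1=0$, we have $f^h(x)-f^0(x)=\gamma(h-\bar h)^\top x$.

On one group, the covariance matrix of $h$ is invariant under permutations, annihilates $\mathbf 1$, and has trace $\|u\|^2(1-k/B)$. It is zero if $B=1$. Otherwise its largest eigenvalue is
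$$\frac{\|u\|^2(B-k)}{B(B-1)}\le\frac{\|u\|^2}{B}.$$
The groups are independent and $\|x\|^2\le BD$ on $\Theta$. Therefore
$$\mathbb E_h\big(f^h(x)-f^0(x)\big)^2\le\frac{\gamma^2\|u\|^2}{B}\|x\|^2\le\gamma^2D\|u\|^2=\frac{V}{\kappa k}.\tag{4}$$

**The input term.** For every $s$,
$$\mathbb E_h(\theta_s^h-\theta_s^0)^2=\beta^2\|u\|^2/B=r^2k/B.$$
Also $\sum_sN_s\le DT/\kappa$. By Lemma 1, some $h$ satisfies
$$2\mathcal E(\nu_h)\le\frac1\kappa\Big(\frac Vk+\frac{r^2Dk}{B}\Big).\tag{5}$$

**The ratio.** Put $y=B/k$ and recall that $r^2D=\psi^2/B$. Comparing (3) with (5) gives
$$R_r(\mathcal A)\ge\frac{V}{(1+V)\,(Vy/\psi^2+1/y)} .$$
Choose $\gamma$ so that $V=\psi/y$. The right side is then $y\psi^2/(y+\psi)^2=\varphi(y)$. ∎

### A.4 Proof of Theorem 2

Pick one stream from each group. Let $H$ be the set of the remaining $m=S-D$ streams, and assume $m\ge1$. Let $g^0$ equal $a>0$ on the picked streams and $\epsilon>0$ on $H$. Let $h$ have independent uniform signs on $H$ and zeros elsewhere. Define
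$$\theta^0=0,\qquad f^0(x)=(g^0)^\top x-\epsilon,\qquad\theta^h=h,\qquad f^h(x)=f^0(x)+\gamma h^\top x .$$
The gaps are $-\epsilon$ and $\gamma m+O(\epsilon)$. For $\epsilon\ll\gamma\ll a$, they have opposite signs and all the instances lie in $\mathcal I_r$.

Since $N_s/T$ is bounded, tracking gives $\mathbb E_{\nu_0}N_s/T\to n^*_s(g^0)$. For $s\in H$, this limit is $O(\epsilon/a)$. By Lemma 1, some $h$ satisfies
$$2\mathcal E(\nu_h)\le\gamma^2m+O(\epsilon/a).$$
On the other hand,
$$2\Gamma(\nu_h)=\frac{(\gamma m+O(\epsilon))^2}{1+O(a^2)}.$$
Let $\epsilon$, then $\gamma$, then $a$ tend to zero. This gives $R_r(\mathcal A)\ge m$. ∎

### A.5 Proof of the Claim in Section 3.3

The law of $\xi$ given $x$ is the same under all instances, so it adds nothing to the relative entropy. Lemma 1 therefore holds with $\mathbb E_\xi(f^h(\xi)-f^0(\xi))^2$ in its first term. Since $\mathbb E\xi_s^2\le1+\omega$, the bounds on that term in A.3 and A.4 grow by at most a factor $1+\omega$.

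In those instances $\nabla\mu_i=\pm w_ig$, and $\|g\|^2\le V(g)/\min_s\kappa_s$. The total output variance of design $i$ is therefore
$$\sigma_i^2\big(1+\omega\|g\|^2d_i/M\big)\le\sigma_i^2\big(1+\omega V(g)\big).$$
The denominator of (1) thus grows by at most a factor $1+\omega$ as well. ∎

### A.6 Proof of Theorem 3

Fix an instance in $\mathcal I_r$ and write $V=V(g)$. Let $e=\hat g-g$ and $\Delta_s=|\hat\theta_s-\theta_s|\le2$. Let $z$ be the error of the phase 3 estimate of $f(\hat\theta)$. Put
$$W_1=\|e\|^2+\|\Delta\|_{\bar n}^2,\qquad W_2=\|\Delta\|^2_{\tilde n},\qquad W_3=z^2 .$$

**Step 1: the distribution of the errors.** We use three facts.

- By orthogonality, $e$ has independent centered normal coordinates of variance at most $1/(p_1T)$.
- The input sample sizes depend only on the phase 1 simulation output. Given that output, the unclipped input errors are independent centered normals of variances at most $1/\big(T(p_1\bar n_s+p_2\tilde n_s)\big)$. Clipping can only reduce them.
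- Given the first two phases, $z$ is a centered normal of variance at most $1/(p_3T)$.

It follows that $T\sum_ip_iW_i$ is bounded by a $\chi^2_{2S+1}$ variable.

**Step 2: elementary inequalities.** Every vector $v$ satisfies
$$V(v)\le\sum_s\frac{v_s^2}{\bar n_s}\le B\,V(v),\qquad\qquad\sum_s\frac{|v_s|}{\sqrt{\bar n_s}}\le\sqrt{S\,V(v)} .\tag{6}$$
The first inequality holds because $\bar n$ is an input allocation. The second follows from $1/\bar n_s\le B\kappa_s$. The third is Cauchy–Schwarz over the groups, with $\sum_jB_j=S$.

Let $Y=\min\{|\delta|,\sum_s|g_s|\Delta_s\}$. Then $Y\le r\|g\|_1$. For $r<2$ this follows from the definition of $\mathcal I_r$, and for $r=2$ from $\Delta_s\le2$. By (6),
$$Y\le r\|g\|_1\le\psi\sqrt{\bar n_{\max}V}.\tag{7}$$
In the next two steps we show that, on every run,
$$Y\le\sqrt{1+V}\,\Big(\sqrt{\Phi'W_1}+2\sqrt{JW_2}\Big).\tag{8}$$

**Step 3: the detected part of the gradient.** Suppose first that $V(e)\ge4^L$. By (6),
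$$\|e\|^2\ge\bar n_{\min}4^L\ge\psi^2\bar n_{\max}.$$
Then (7) gives $Y^2\le V\|e\|^2$, and (8) follows.

Now suppose that $V(e)<4^L$. We claim that one of the vectors $g^{(\ell)}$, which we call $\tilde g$, satisfies
$$\|\tilde g-g\|\le\|e\|,\qquad V(\tilde g)\le4(1+V).$$

- If $V\le4^L$, take the least $\ell\ge0$ with $4^\ell\ge V$. Then $4^\ell\le\max\{1,4V\}$. The corresponding ball is convex and contains $g$, so projecting onto it does not increase the distance to $g$.
- If $V>4^L$, take $\tilde g=\hat g$. Then $\sqrt{V(\hat g)}\le\sqrt V+\sqrt{V(e)}\le2\sqrt V$.

This proves the claim. Since $n^*(\tilde g)\le J\tilde n$ coordinatewise, Cauchy–Schwarz gives
$$\sum_s|\tilde g_s|\Delta_s\le\sqrt{V(\tilde g)}\,\|\Delta\|_{n^*(\tilde g)}\le2\sqrt{(1+V)JW_2}.\tag{9}$$

**Step 4: the undetected part.** Let $\rho_s=\max\{|g_s|-|\tilde g_s|,0\}$. Then $\|\rho\|\le\|e\|$ and $V(\rho)\le V$. Set $X=\min\{Y,\sum_s\rho_s\Delta_s\}$, so that
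$$Y\le X+\sum_s|\tilde g_s|\Delta_s.\tag{10}$$
Write $\eta=\|\Delta\|_{\bar n}$. We claim that
$$X^2\le BV\eta^2,\qquad X^2\le\psi\sqrt V\,\|e\|\,\eta .\tag{11}$$
The first bound follows from Cauchy–Schwarz and (6). For the second, there are two cases.

If $\Lambda=1$, multiply (7) by $\sum_s\rho_s\Delta_s\le\|e\|\,\eta/\sqrt{\bar n_{\max}}$.

If $r=2$, use Cauchy–Schwarz, $\Delta_s\le2$ and (6):
$$\Big(\sum_s\rho_s\Delta_s\Big)^2\le\Big(\sum_s\rho_s\Delta_s\sqrt{\bar n_s}\Big)\Big(\sum_s\frac{\rho_s\Delta_s}{\sqrt{\bar n_s}}\Big)\le\|e\|\,\eta\cdot2\sqrt{SV}.$$

This proves (11). If $X>0$, put $y=X^2/(V\eta^2)$. The first bound in (11) says that $y\le B$. The second says that $\|e\|\ge X\sqrt y/\psi$. Hence
$$\sqrt{(1+V)W_1}\ \ge\ \|e\|+\sqrt V\eta\ \ge\ X\Big(\frac{\sqrt y}{\psi}+\frac1{\sqrt y}\Big)=\frac{X}{\sqrt{\varphi(y)}}\ \ge\ \frac X{\sqrt\Phi}.$$
So $X\le\sqrt{(1+V)\Phi W_1}$, which also holds when $X=0$. With (9) and (10), this proves (8).

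**Step 5: the rate.** A false selection implies $|\delta|\le\sum_s|g_s|\Delta_s+|z|$, and hence $|\delta|\le Y+|z|$. By (8), Cauchy–Schwarz and the choice of the $p_i$,
$$2\Gamma=\frac{\delta^2}{1+V}\le\Big(\frac{\Phi'}{p_1}+\frac{4J}{p_2}+\frac1{p_3}\Big)\sum_ip_iW_i=\bar R\sum_ip_iW_i .$$
Step 1 now gives $\mathrm{PFS}\le\mathbb P(\chi^2_{2S+1}\ge2T\Gamma/\bar R)$. Therefore $\mathcal E\ge\Gamma/\bar R$. ∎

### A.7 Proof of Proposition 1

We keep the notation of A.6.

**Part 1.** Collect data under $\bar n$ for $BT/(B+1)$ stages. Then simulate at the clipped estimate for the remaining stages. By (6), a false selection implies
$$|\delta|\le\sqrt{BV}\,\eta+|z|\le\sqrt{(1+V)(B\eta^2+z^2)}.$$
The variable $T(B\eta^2+z^2)/(B+1)$ is bounded by a $\chi^2_{S+1}$ variable. Hence $\mathcal E\ge\Gamma/(B+1)$.

For the lower bound, take $f(x)=Ax_1$ and $t=\min\{r,1\}$. Compare $\theta_1=t$ with $\theta_1=-\epsilon$, keeping the other coordinates at zero. Lemma 1 with $\epsilon\downarrow0$ gives $2\mathcal E\le t^2/(B\kappa)$ at the first instance. Meanwhile $2\Gamma\to t^2/\kappa$ as $A\to\infty$.

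**Part 2.** Let $p=\sqrt\psi<1/2$, and let $n_0$ be the common value of the $\bar n_s$. Run phase 1 of Algorithm 1 for $pT$ stages, obtaining $\hat g$ and a clipped estimate $\hat\theta$. In the remaining stages, simulate at $\hat\theta$ and collect fresh data under $n^*(\hat g)$. Let $Z$ be the simulation estimate and $\theta'$ the vector of fresh sample means. Select by the sign of the usual one-step correction
$$\hat\delta=Z+\hat g^\top(\theta'-\hat\theta).$$
Its error is
$$\hat\delta-\delta=\big[z+\hat g^\top(\theta'-\theta)\big]-e^\top(\hat\theta-\theta).$$

Write the bracket as $\zeta\sqrt{1+V(\hat g)}$. Given the first phase, $\zeta$ is a centered normal of variance at most $1/((1-p)T)$. Put
$$W=p(\|e\|^2+\eta^2)+(1-p)\zeta^2.$$
Then $TW$ is bounded by a $\chi^2_{2S+1}$ variable.

By (6) and the triangle inequality, $\sqrt{1+V(\hat g)}\le\sqrt{1+V}+\|e\|/\sqrt{n_0}$. Therefore
$$|\hat\delta-\delta|\le\sqrt{1+V}\,|\zeta|+\frac{\|e\|(|\zeta|+\eta)}{\sqrt{n_0}}\le\sqrt{\frac{(1+V)W}{1-p}}+\frac{W}{p\sqrt{n_0}} .$$

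Suppose that $W<(1-2p)\delta^2/(1+V)$. The first term is then less than $|\delta|\sqrt{1-p}\le|\delta|(1-p/2)$. Since $r<2$, we have $|\delta|\le r\|g\|_1\le\psi\sqrt{n_0V}$. So the second term is at most
$$|\delta|\,\frac{\psi\sqrt V}{p(1+V)}\le\frac{|\delta|\,p}{2}.$$
Thus $|\hat\delta-\delta|<|\delta|$ and the selection is correct. It follows that $\mathcal E\ge(1-2p)\Gamma$. ∎

### A.8 Proof of Theorem 4

**Lower bound.** Lemma 2 gives $R_r\ge1$, which settles the case $\psi<1$. If $\psi\ge B$, apply Theorem 1 with $k=1$.

Otherwise $k^*=B/\psi$ lies in $(1,B]$. If $r\le8/5$, take $k=k^*$. For larger $r$, note that
$$\frac{\varphi(B/k)}{\Phi}=1-\Big(\frac{k-k^*}{k+k^*}\Big)^2 .$$
The integer nearest to $k^*$ makes the squared term at most $1/(2k^*)^2=\psi^2/(4B^2)$. Also, one of $\lfloor k^*\rfloor$ and $\lceil k^*\rceil$ is within a factor $\sqrt2$ of $k^*$. That choice makes the squared term at most $(\sqrt2-1)^4<0.03$.

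**Upper bound.** There are three cases.

- If $\psi\le1$, Theorem 3 bounds $R_r$ by an absolute constant.
- If $1<\psi\le B^2$, then $\Phi\ge\sqrt\psi/4$. Hence $J=O(\log(2+\Phi))$, and Theorem 3 gives the claim.
- If $\psi>B^2$, then $\Phi\ge B/(1+1/B)^2\ge B-2$. Proposition 1 gives $R_r\le\Phi+3$. ∎

### A.9 Proof of Proposition 2

For large $A$, set $g_1=1$, $g_{s+1}=g_sA^{-s-1}$ and $\kappa_s=A^{2s}/g_s^2$. Let $\nu_0$ have $\theta^0=0$ and $f^0(x)=g^\top x-\epsilon'$. For $s=1,\dots,S$, let $\nu_s$ have the $s$th unit vector as its parameter, and let
$$f^s(x)=\sum_{i\le s}g_ix_i-\epsilon'.$$
Let $\epsilon'\downarrow0$ and then $A\to\infty$. Since $\sqrt{\kappa_i}\,g_i=A^i$,
$$2\kappa_s\Gamma(\nu_s)\to1,\qquad\kappa_s\max_{x\in\Theta}\big(f^s(x)-f^0(x)\big)^2=O(A^{-2}).$$
Apply Lemma 1 with the probability of $\nu_s$ proportional to $\kappa_s$. Since $\sum_s\kappa_sN_s\le T$, we obtain
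$$2\sum_s\kappa_s\mathcal E(\nu_s)\le1+o(1).$$
The left side is at least $(S-o(1))/R_2(\mathcal A)$. The error terms do not depend on $\mathcal A$, so the claim follows. ∎

### A.10 Proof of Theorem 5

**Lower bound.** To every instance in A.3, add $K-2$ designs with constant mean $-A$. Their replications add no relative entropy, so (5) still holds. As $A\to\infty$, the oracle needs a vanishing share of the simulation budget for these designs. Hence $\Gamma_K\to\Gamma$ on this finite family, and the lower bounds of Theorem 1 carry over.

The same addition in A.2 gives $R^{(K)}\ge1$. Now choose $k$ as in A.8.

**Upper bound.** We use sequential halving [6], with $\lceil\log_2K\rceil$ rounds of equal length and fresh samples in each. In a round with $k$ surviving designs, run Algorithm 1 with these changes.

- Divide the simulation budget evenly among the survivors. One stage then estimates each pairwise difference with variance $v=2k\sigma^2d/M$. Use $\sqrt v$ as the unit of output in the projections.
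- In phase 2, average $n^*$ over the $J$ vectors $g^{(\ell)}$ of every surviving pair.
- Take the phase lengths proportional to $(\sqrt{\Phi'},K\sqrt{2J},1)$.
- Keep the $\lceil k/2\rceil$ designs with the largest phase 3 sample means.

The argument of A.6 applies to each pair, with $J$ in (9) replaced by $K^2J/2$. Put $\bar R_K=(\sqrt{\Phi'}+K\sqrt{2J}+1)^2$. Condition on a set of survivors that contains $b$. The probability that survivor $i$ has a sample mean at least that of $b$ decays, per stage of the round, at a rate of at least
$$\frac{\delta_{bi}^2}{2\bar R_K\,(v+V(g_{bi}))}.\tag{12}$$

Fix any oracle allocation $(n,m)$ with $m>0$, and let $\Gamma(n,m)$ be its rate. If $b$ is eliminated, at least $k/2$ other survivors have sample means at least as large as that of $b$. One of them has $m_i\le2M/(kd)$, and hence $\sigma^2/m_i\ge v/4$. For every design with this property,
$$\Gamma(n,m)\le\frac{\delta_{bi}^2}{2(V(g_{bi})+v/4)},$$
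so (12) is at least $\Gamma(n,m)/(4\bar R_K)$.

A union bound over designs and rounds gives
$$\mathcal E\ge\frac{\Gamma(n,m)}{4\lceil\log_2K\rceil\bar R_K}.$$
Taking the supremum over $(n,m)$ completes the proof. ∎
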